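\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\etau}{\eta_{\mathrm{u}}}
\newcommand{\etaf}{\eta_{\mathrm{f}}}
\newcommand{\etat}{\eta_{\mathrm{t}}}
\newcommand{\topdown}{\textsc{TopDown}}

\title{A Short Proof of Boosting for Fair Wrappers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the boosting theorem for $\alpha$-trees, the wrappers with which \citet{soen} post-process a black-box classifier. With weak advantage $\gamma$, their theorem reaches log-loss $\varepsilon$ using $(1/\varepsilon)^{O(\log(1/\varepsilon)/\gamma^2)}$ leaves. Our argument gives the smaller bound $(1/\varepsilon)^{O(1/\gamma^2)}$. It estimates no entropy gain and solves no recurrence: a Kraft-type inequality shows that a tree of large risk has a heavy leaf, however many splits have been made. The printed theorem needs two repairs, concerning the sign of a split and the choice of the heaviest leaf. We show that it is false if either is omitted.
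\end{abstract}

\section{Introduction}

A biased classifier cannot always be retrained, and one must then correct its outputs. \citet{soen} do so by multiplying its logit by a piecewise constant function, an \emph{$\alpha$-tree}, grown by an algorithm called \topdown. Several fairness criteria are handled by reducing the log-loss against a suitable target. The central guarantee is a boosting theorem, stated in their Section~5: if the heaviest leaf is always split, and every split has advantage $\gamma$, then the loss is at most $\varepsilon$ once the number of leaves reaches
\begin{equation}\label{eq:old}
(1/\varepsilon)^{c\log(1/\varepsilon)/\gamma^2},
\end{equation}
for a constant $c$. Their proof bounds the loss by an entropy and then reduces to two results of \citet[Lemma~6, Theorem~9]{km}. The first estimates the entropy gained by a split. The second solves the nonlinear recurrence that arises from selecting one leaf out of $t$ at step $t$.

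\textbf{Our contribution} is a proof that needs neither result. We attach to each leaf the classical square-root potential $g$. By Cauchy--Schwarz, a split contracts $g$. The contraction is strong enough that $\sum g^{1-\gamma^2/3}$, summed over the leaves, never increases. So, while the risk exceeds $\varepsilon$, some leaf has potential above a threshold that \emph{does not depend on time}. Every split of such a leaf removes a fixed amount from a total potential of at most $1$, which bounds the number of splits. This also removes the factor $\log(1/\varepsilon)$ from the exponent of \eqref{eq:old}.

Read literally, the printed theorem is false, for two independent reasons (Lemma~\ref{lem:counter}). First, the two conditions of its weak hypothesis assumption must refer to the same orientation of the split. Second, if ``heaviest'' means largest probability mass and nothing more is required, the algorithm can spend all its splits on one nearly pure region. We fix the orientation and treat three forms of the leaf rule. The first includes the rule needed by the published proof. The second is the mass rule with the restriction on splits used in the published experiments. The third is the unrestricted mass rule, for which the bound holds if splits of nearly pure leaves are not counted. The proofs are collected in the Supplementary Material.

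\section{Related Work}

The only earlier proof we know for $\alpha$-trees is that of \citet{soen}, from which we keep the chord bound on the loss and, in condensed form, the algebra that unpacks the weak hypothesis assumption. Work on ordinary decision trees bears on ours in three ways.

(I) \emph{Potentials.} The square-root potential and its contraction are due to \citet{km}, who obtain size $(1/\varepsilon)^{O(1/\gamma^2)}$ when it is the criterion being optimized. It is also the normalizer for domain-partitioning hypotheses in \citet{ss}. \topdown{} optimizes entropy, and we use the square root only in the analysis.

(II) \emph{Shorter analyses.} \citet{hatano} simplifies the analysis of multi-way trees, and \citet{tm} recast tree boosting in terms of information. \citet{bressan} analyze an algorithm that grows a whole level at a time. \citet{blanc} state weak learning through a covariance, as in our \eqref{eq:cov}, and give a short, noise-tolerant proof of size $\exp(O(1/(\gamma\varepsilon)^2))$, which is larger than \eqref{eq:old}.

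(III) \emph{Choice of leaf.} \citet{ccb} split the leaf of largest mass under an assumption that forces balanced splits. \citet{mnw} point out that this leaf may have zero error and so block boosting. Our second counterexample adapts their observation to a run in which every split has constant advantage. Counting the leaves of a balanced, mass-greedy tree is familiar from the codes of \citet{tunstall}.

The step we have not seen in this literature is the use of inequality \eqref{eq:kraft}, an analogue of Kraft's inequality for prefix codes, in place of averaging over the current leaves.

\section{Setting and Motivating Example}

Let $X$ have law $\mathsf{M}$ on a domain $\mathcal{X}$, and let $Y\in\{-1,1\}$ follow a target posterior $\etat(x)=\Pr[Y=1\mid X=x]$. Logarithms are natural. We write $\iota(q)=\log(q/(1-q))$ and $H(q)=-q\log q-(1-q)\log(1-q)$. A function $\alpha$ wraps a black-box posterior $\etau$ into the posterior $\etaf$ given by $\iota(\etaf(x))=\alpha(x)\,\iota(\etau(x))$.

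\begin{assumption}\label{ass:B}
There is $B>0$ such that $|\iota(\etau(X))|\le B$ almost surely.
\end{assumption}

Put $Z=Y\iota(\etau(X))/B\in[-1,1]$. The risk of $\etaf$ for the log-loss is then
\[
L(\etaf)=\E\log\bigl(1+\exp(-\alpha(X)BZ)\bigr).
\]

\begin{definition}
A region $\lambda\subseteq\mathcal{X}$ has \textbf{mass} $w_\lambda=\mathsf{M}(\lambda)$ and \textbf{edge} $e_\lambda=\E_\lambda Z$, where $\E_\lambda$ conditions on $X\in\lambda$ (take $e_\lambda=0$ if $w_\lambda=0$). With $q_\lambda=(1+e_\lambda)/2$, its \textbf{potential} is
\begin{equation}\label{eq:g}
g(\lambda)=\sqrt{\E[(1+Z)\one_\lambda]\cdot\E[(1-Z)\one_\lambda]}
=2w_\lambda\sqrt{q_\lambda(1-q_\lambda)}\;\le\; w_\lambda .
\end{equation}
\end{definition}

For illustration, let $Z=Y$ with equally likely classes, and let $0<\gamma<1$. Suppose every split sends to the right a fraction $(1+\gamma)/2$ of the positive examples and $(1-\gamma)/2$ of the negative ones. With $\rho=\sqrt{1-\gamma^2}$, the complete tree of depth $d$ has total potential $\rho^d$, and each leaf has potential $(\rho/2)^d=(\rho^d)^{O(1/\gamma^2)}$. The leaves thus become small only as the total becomes small. Inequality \eqref{eq:kraft} will give the same relation for the largest leaf of a tree of any shape.

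\section{Growing Alpha-Trees}

An $\alpha$-tree $\Upsilon$ is a binary decision tree with a value of $\alpha$ at each leaf. Its leaves $\Lambda(\Upsilon)$ partition $\mathcal{X}$. Its entropy and its potential are
\[
H(\Upsilon)=\sum_{\lambda\in\Lambda(\Upsilon)}w_\lambda H(q_\lambda),
\qquad
G(\Upsilon)=\sum_{\lambda\in\Lambda(\Upsilon)}g(\lambda)\le 1 .
\]
\topdown{} starts from a tree $\Upsilon_0$, whose number of leaves we denote by $k$. At each iteration it picks a heaviest leaf $\lambda^\star$ and splits it with the test $h:\mathcal{X}\to\{-1,1\}$, from a given class, that minimizes the new entropy. On stopping, it gives each leaf the value $\alpha=\iota(q_\lambda)/B$. If $q_\lambda\in\{0,1\}$, this value is infinite and the prediction is understood as a limit.

\begin{assumption}[Weak Hypothesis Assumption, WHA]\label{ass:wha}
Let $w_\lambda>0$ and $|e_\lambda|<1$. A split $h$ \textbf{$\gamma$-witnesses} the WHA at $\lambda$ if, possibly after replacing $h$ by $-h$ in both conditions,
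\[
\textup{(i)}\quad \E_\lambda\!\left[\frac{1-e_\lambda Z}{1-e_\lambda^2}\,Z\,h(X)\right]\ge\gamma,
\qquad
\textup{(ii)}\quad e_\lambda\,\E_\lambda\bigl[(1-Z^2)\,h(X)\bigr]\le 0 .
\]
\end{assumption}

The fraction in (i) is the density of the balanced measure of \citet{soen}. They print (i) with an absolute value; we read (ii) as applying to the orientation that makes (i) positive. We take $0<\gamma\le1$, since \eqref{eq:cov} shows that no split has a larger advantage.

\paragraph{The heaviest leaf.} We allow any one of the following rules, with arbitrary tie-breaking.
\begin{enumerate}
\item[\textbf{(R1)}] $\lambda^\star$ maximizes $w_\lambda\varphi(q_\lambda)$, for a function $\varphi$ with $q(1-q)\le\varphi(q)\le2\sqrt{q(1-q)}$.
\item[\textbf{(R2)}] $\lambda^\star$ maximizes $w_\lambda$, and each child receives at least a tenth of its parent's mass.
\item[\textbf{(R3)}] $\lambda^\star$ maximizes $w_\lambda$, with no restriction on the children.
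\end{enumerate}
In (R1), the choice $\varphi=H$ selects the leaf that contributes most to the entropy. The choice $\varphi(q)=\min\{q,1-q\}$ selects the leaf on which the argument of \citet{km} relies. The restriction in (R2) is the one imposed in the experiments of \citet[Appendix~XI]{soen}.

\section{Formal Properties}

\paragraph{Does the potential control the risk? Yes.}
The bound by the entropy is due to \citet{soen}; we reprove it.

\begin{lemma}\label{lem:risk}
Under Assumption~\ref{ass:B}, the output of \topdown{} satisfies $L(\etaf)\le H(\Upsilon)\le G(\Upsilon)$.
\end{lemma}

\paragraph{Does a split chosen for entropy contract the potential? Yes.}
Once a split witnesses the WHA, the way it was selected is irrelevant.

\begin{lemma}\label{lem:split}
If a split of $\lambda$ into $\lambda^+,\lambda^-$ $\gamma$-witnesses the WHA, then
$g(\lambda^+)+g(\lambda^-)\le\sqrt{1-\gamma^2}\,g(\lambda)$.
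\end{lemma}

\paragraph{Is this enough for boosting? Yes, with a polynomial number of leaves.}
For a target risk $\varepsilon$, call a split \emph{idle} if the leaf it divides already has $H(q_\lambda)\le\varepsilon$.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:B} holds and that every split made by \topdown{} $\gamma$-witnesses the WHA. Under \textup{(R1)} or \textup{(R2)}, for every $\varepsilon>0$,
\[
|\Lambda(\Upsilon)|\;\ge\;k^2\,(1/\varepsilon)^{13/\gamma^2}
\quad\Longrightarrow\quad
L(\etaf)\le\varepsilon .
\]
Under \textup{(R3)} the same holds once the number of idle splits is subtracted from $|\Lambda(\Upsilon)|$. In each case the threshold \eqref{eq:old} also suffices, with $c=39+18\log k$.
\end{theorem}

For a tree grown from its root, $k=1$. Some dependence on $k$ is unavoidable, since $\Upsilon_0$ may have any number of useless leaves.

\paragraph{Are the two repairs needed? Yes.}
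Each is needed even in the presence of the other.

\begin{lemma}\label{lem:counter}
In each of the following situations there is an infinite run of \topdown{}, with $k=1$ and Assumption~\ref{ass:B} satisfied, whose risk stays above a positive constant.
\begin{enumerate}
\item The run obeys all three leaf rules, and each test satisfies \textup{(ii)} and satisfies \textup{(i)} in absolute value with $\gamma=1/10$.
\item The run obeys \textup{(R3)}, and each split $(1/3)$-witnesses the WHA, with equality in \textup{(ii)}.
\end{enumerate}
\end{lemma}

\section{Limitations and Conclusion}

Boosting for $\alpha$-trees follows from a chord bound, Cauchy--Schwarz and the concavity of a power. Two limits should be kept in mind. First, we prove the repaired theorem, since Lemma~\ref{lem:counter} rules out the literal one. Second, we assume, as \citet{soen} do, that the \emph{selected} splits witness the WHA. \citet{km} assume only that some available split has an advantage, so our polynomial bound does not improve their theorem for the entropy criterion.

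\newpage
\appendix
\renewcommand\thesection{\Roman{section}}
\begin{center}
{\LARGE Supplementary Material}
\end{center}

\noindent Sections \ref{app:risk}--\ref{app:main} are the complete proof of the boosting theorem. Section~\ref{app:counter} gives the counterexamples.

\section{Proof of Lemma \ref{lem:risk}}\label{app:risk}

Fix a leaf of positive mass and write $q=q_\lambda$. If $q\in\{0,1\}$, then $Z=2q-1$ almost surely on the leaf, and its loss, entropy and potential all vanish. Otherwise the loss is $\ell(Z)$, where $\ell(z)=\log(1+\exp(-\iota(q)z))$. This function is convex, with $\ell(1)=-\log q$ and $\ell(-1)=-\log(1-q)$. Hence
\[
\E_\lambda\,\ell(Z)\le\E_\lambda\!\left[\frac{1+Z}{2}\,\ell(1)+\frac{1-Z}{2}\,\ell(-1)\right]=H(q).
\]
Next, $\log(1+y^2)\le y$ for $y\ge0$, since the left side vanishes at $0$ and has derivative $2y/(1+y^2)\le1$. Therefore
\[
H(q)=q\log\Bigl(1+\frac{1-q}{q}\Bigr)+(1-q)\log\Bigl(1+\frac{q}{1-q}\Bigr)\le2\sqrt{q(1-q)} .
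\]
So $w_\lambda\E_\lambda\ell(Z)\le w_\lambda H(q_\lambda)\le g(\lambda)$, and we sum over the leaves. \qed

\section{Proof of Lemma \ref{lem:split}}\label{app:split}

Write $e=e_\lambda$, orient $h$ so that (i) and (ii) hold, and let $\lambda^+$ be the child where $h=1$. This child receives fractions
\[
u=\frac{\E_\lambda[(1+Z)(1+h)]}{2(1+e)},
\qquad
v=\frac{\E_\lambda[(1-Z)(1+h)]}{2(1-e)}
\]
of the two expectations in \eqref{eq:g}, and $u,v\in[0,1]$. Using $\E_\lambda[Z-e]=0$, and then (i) and (ii),
\begin{equation}\label{eq:cov}
u-v=\frac{\E_\lambda[(Z-e)h]}{1-e^2}
=\frac{\E_\lambda[(1-eZ)Zh]-e\,\E_\lambda[(1-Z^2)h]}{1-e^2}\ge\gamma .
\end{equation}
By Cauchy--Schwarz,
\[
\frac{g(\lambda^+)+g(\lambda^-)}{g(\lambda)}
=\sqrt{u}\sqrt{v}+\sqrt{1-v}\sqrt{1-u}
\le\sqrt{(u+1-v)(v+1-u)}\le\sqrt{1-\gamma^2},
\]
as required. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Suppose that $L(\etaf)>\varepsilon$. We show that the tree is smaller than the threshold. Lemma~\ref{lem:risk} gives $\varepsilon<H(\Upsilon)\le\log2<2^{-1/2}$. Put
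\[
s=\gamma^2/3\le1/3,\qquad \theta=\varepsilon^{1/s}/k\le\varepsilon .
\]

\paragraph{There is always a leaf of potential above $\theta$.}
By concavity, any $n$ nonnegative numbers satisfy $\sum x_i^{1-s}\le n^s(\sum x_i)^{1-s}$. Taking $n=2$ and using Lemma~\ref{lem:split}, every split satisfies
\[
g(\lambda^+)^{1-s}+g(\lambda^-)^{1-s}\le2^s(1-\gamma^2)^{(1-s)/2}\,g(\lambda)^{1-s}\le g(\lambda)^{1-s},
\]
because $(1-\gamma^2)^{(1-s)/2}\le(1-\gamma^2)^{1/3}\le\exp(-s)$. Taking $n=k$, the sum of $g^{1-s}$ over the initial leaves is at most $k^s$. Thus every tree $\Upsilon'$ of the run satisfies
\begin{equation}\label{eq:kraft}
\sum_{\lambda\in\Lambda(\Upsilon')}g(\lambda)^{1-s}\le k^s .
\end{equation}
By Lemma~\ref{lem:split}, $G$ never increases. Lemma~\ref{lem:risk} and \eqref{eq:kraft} therefore give
\[
\varepsilon<G(\Upsilon)\le G(\Upsilon')\le k^s\max_{\lambda\in\Lambda(\Upsilon')}g(\lambda)^s .
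\]
So at every iteration some leaf $\lambda$ has $g(\lambda)>\theta$.

\paragraph{Counting the splits.}
The potential $G$ stays in $[0,1]$, and a split of $\lambda^\star$ lowers it by at least $(1-\sqrt{1-\gamma^2})\,g(\lambda^\star)\ge\gamma^2g(\lambda^\star)/2$. Hence at most $8/(\gamma\theta)^2$ splits have $g(\lambda^\star)\ge\theta^2/4$. We compare $\lambda^\star$ with the leaf $\lambda$ just found.
\begin{itemize}
\item Under (R1) every split is of this kind, since
\[
g(\lambda^\star)\ge w_{\lambda^\star}\varphi(q_{\lambda^\star})\ge w_\lambda\varphi(q_\lambda)\ge w_\lambda q_\lambda(1-q_\lambda)\ge g(\lambda)^2/4>\theta^2/4 .
\]
\item Under (R2) we have $w_{\lambda^\star}\ge w_\lambda\ge g(\lambda)>\theta$, so every leaf created by a split has mass above $\theta/10$. After $T$ splits the tree has at least $T$ such leaves, whence $T\le10/\theta$.
\item Under (R3) again $w_{\lambda^\star}>\theta$, so every split that is not idle has $g(\lambda^\star)\ge w_{\lambda^\star}H(q_{\lambda^\star})>\theta\varepsilon\ge\theta^2$.
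\end{itemize}
Each split adds one leaf, and $k\le1/\theta$. So in all three cases the size counted in the theorem is at most
\[
k+\frac{10}{\gamma^2\theta^2}\le\frac{11}{\gamma^2}\,k^2(1/\varepsilon)^{6/\gamma^2}<k^2(1/\varepsilon)^{13/\gamma^2},
\]
where we used $11/\gamma^2\le11^{1/\gamma^2}$ and $11<2^{7/2}<(1/\varepsilon)^7$. Finally, $\log(1/\varepsilon)>1/3$. Hence $k^2\le(1/\varepsilon)^{6\log k}$, and the last bound is at most \eqref{eq:old} with $c=3(13+6\log k)$. \qed

\section{Proof of Lemma \ref{lem:counter}}\label{app:counter}

\paragraph{The orientation.}
Let $\mathsf{M}$ be uniform on $[0,1]$, let $\etat\equiv3/4$ and $\iota(\etau)\equiv B/2$, and allow all threshold tests and their negations. Then $Z=Y/2$ and every interval has edge $1/4$. All tests therefore minimize the entropy, and every leaf rule picks a longest interval. Split it with the test equal to $1$ on its left quarter, so that $\E_\lambda h=-1/2$. The left side of (i) is $\E_\lambda[h]/5=-1/10$, and that of (ii) is $-3/32$. This can be repeated forever, yet every posterior has risk at least $H(3/4)$.

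In \citet[Appendix~VII]{soen}, a negative value in (i) is handled by negating $h$. That step also reverses the inequality in (ii), which is what this example exploits.

\paragraph{The mass rule.}
Let $\mathcal{X}=\{0,1,2,\dots\}$ with $\mathsf{M}(j)=2^{-j-1}$. Set $\etat(0)=1$ and $\etat(j)=1/2$ for $j\ge1$, so every posterior has risk at least $(\log2)/2$. Let $\iota(\etau)\equiv B$. Then $Z=Y$, and (ii) always holds with equality. Allow the tests that isolate one point $j\ge1$, with either sign.

We claim that iteration $j$ isolates the point $j$ from the leaf $R_j=\{0,j,j+1,\dots\}$. The root is $R_1$, and $R_j$ has mass above $1/2$, so (R3) selects it whenever it is a leaf. Let $P>N$ be the masses of its positive and negative examples. Isolating a point of mass $y$ leaves entropy
\[
f(y)=y\log2+(P+N-y)\,H(r),\qquad r=\frac{P-y/2}{P+N-y}>\frac12,
\]
on $R_j$. Since $f'(y)=\log\bigl(2\sqrt{r(1-r)}\bigr)<0$, the best test isolates the available point of largest mass, which is $j$. The claim follows by induction.

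The point $j$ carries half of the negative mass of $R_j$ and a fraction $1/(2^{j+1}+2)\le1/6$ of its positive mass. Orienting the test so that $h(j)=-1$ gives $u\ge5/6$ and $v=1/2$. By the identities in \eqref{eq:cov}, the left side of (i) equals $u-v\ge1/3$ at every iteration. \qed

\end{document}
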